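# Diameter-Free ℓ^∞-Error Bounds for Spectral Ranking Under Semi-Random Sampling and Tampering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Makur and Singh showed that weighted rank centrality estimates Bradley-Terry-Luce (BTL) scores with entry-wise error $O(\sqrt{\log n/(npk)})$ under a semi-random adversary, provided that $np\gtrsim\sqrt n$ and all outcomes are reported honestly. This paper relaxes both conditions. We allow $np\gtrsim\log n$, and we let a second adversary inspect the data and reverse $\varepsilon npk$ outcomes at every item. Such tampering can cost rank centrality and maximum likelihood $\varepsilon$ times the diameter of the graph. We introduce an *anchored rank centrality algorithm* that avoids this factor. Without knowing $\varepsilon$, it has error $O(\sqrt{\log n/(npk)}+\varepsilon)$ when $k$ is at most polynomial in $np$, and it attains the minimax rate for all $k$ and $\varepsilon$. That rate is the same as under uniform sampling. Finally, we show that the diameter factor is unavoidable if the adversary may add edges after seeing the random ones.**

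## I. Introduction

The *Bradley-Terry-Luce* (BTL) model [1], [2] gives each of $n$ items a score $\alpha_i$, and lets item $i$ beat item $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. Rank centrality [3] estimates the scores by the stationary distribution of a random walk that moves from losers to winners. When each pair is sampled with probability $p\gtrsim\log n/n$ and compared $k$ times, its entry-wise error has the optimal order $\sqrt{\log n/(npk)}$ [4].

A *semi-random adversary* instead samples each pair with its own unknown probability $q_{ij}\ge p$. In this model, Makur and Singh [5, Theorem 3] give the bound

$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\lesssim\sqrt{\frac{\log n}{npk}}+\sqrt{\frac{n\log n}{(np)^3k}}\qquad\text{for } np\gtrsim\sqrt n, \tag{1}$$

where $\pi$ is the normalized score vector and $\hat\pi$ is the output of weighted rank centrality.

Their adversary influences who is compared, but not what is reported. On sparse graphs, even slight misreporting is dangerous. If every edge is tilted by $\varepsilon$ toward one item, the tilts add up along paths. The data then look like an honest sample whose scores differ from the truth by $\varepsilon$ times the diameter, which is of order $\log n/\log(np)$.

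We show that this accumulation can be prevented in the model of [5]. Our main theorem removes the second term of (1), lowers the degree requirement to $np\gtrsim\log n$, and tolerates tampering at the smallest possible cost. In particular, when $np\asymp\log n$, a small constant rate of tampering causes only a small constant error at every item. The proof uses the fact that the scores are fixed before the edges are drawn, which an analysis conditional on the graph cannot exploit.

### A. Related Work

The closest results assume honest outcomes. Lee, Makur and Singh [6] develop [5] further, and their weighted bound retains the second term of (1). Yang, Chen, Orecchia and Ma [7] obtain the optimal rate with a weighted maximum likelihood estimator (MLE) when $np\gtrsim\log n$ and $npk\gtrsim\log^3n$. Han, Luo and Xu [8] treat the unweighted MLE, with an additional term of order $\log^2n/(npk)$. Yang and Ma [9] prove the bound $\log^{3/2}n/\sqrt{npk}$ for both unweighted estimators. The results of [7]–[9] also cover fixed graphs, which ours do not. In the model of [5], Theorem 1 has none of their logarithmic losses, and it continues to hold under tampering.

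Corrupted comparisons were studied by Agarwal, Agarwal, Khanna and Patil [10], whose adversary can also insert and delete pairs, and by Datar, Rajkumar and Augustine [11], who consider Byzantine voters. Our question concerns the optimal entry-wise error under semi-random sampling, and it includes the case $k=1$.

We borrow several ideas. Spectral reweighting against semi-random adversaries comes from [12], [7] and [5]. Splitting the sample and correcting a pilot estimate with shrinking thresholds is due to Chen and Suh [13]. The robustness of win counts is a theme of [14], and the stabilizing effect of restarts was observed in [15]. The proof of Lemma 2 is in the spirit of Stein's method for concentration [16]. Moitra, Perry and Wein [17] showed that a monotone adversary can change the statistical limits of community detection, and Theorem 3 is a result of that kind.

### B. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\mathbf 1_B$ for the indicator of $B\subseteq[n]$, and $e_i$ for a standard basis vector. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are induced norms. The symbol $\circ$ denotes the entry-wise product. Inequalities and scalar functions act on vectors entry-wise. Unless indicated, the constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on the dynamic range $h$ defined below.

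## II. Problem Formulation

Fix $h>1$. Let $\alpha$ be a deterministic positive vector with $\max_i\alpha_i/\min_i\alpha_i\le h$, and set

$$\pi=\frac{\alpha}{\sum_i\alpha_i},\qquad p_{ij}=\frac{\alpha_j}{\alpha_i+\alpha_j}.$$

As in [5], each pair belongs to the observation graph $\mathcal G=([n],\mathcal E)$ independently with probability $q_{ij}\in[p,1]$. The $q_{ij}$ are unknown and may depend on $\alpha$. Each edge receives $k$ independent comparisons, and $Z_{ij}\sim\mathrm{Binomial}(k,p_{ij})$ counts the wins of $j$ over $i$.

A *tamperer* then sees the scores, the graph, all outcomes, and the random choices of our algorithm. It reports counts $Y_{ij}\in\{0,\dots,k\}$ with $Y_{ij}+Y_{ji}=k$, subject to

$$\sum_{j:(i,j)\in\mathcal E}|Y_{ij}-Z_{ij}|\le\varepsilon\,npk\qquad\text{for every } i\in[n], \tag{2}$$

where $\varepsilon\in[0,1]$. The estimator observes $\mathcal G$ and $\hat p_{ij}=Y_{ij}/k$. Setting $\varepsilon=0$ recovers the model of [5].

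The *error* of an estimate is $\|\hat\pi-\pi\|_\infty/\|\pi\|_\infty$. We abbreviate

$$d=np,\qquad \rho=\sqrt{\frac{\log n}{dk}},\qquad L=\frac{\log n}{\log d},\qquad \Lambda(r)=1+\frac{\log\min\{n,1/r\}}{\log d}.$$

Throughout, $n\ge2$ and $d\ge c_0\log n$ for a sufficiently large constant $c_0=c_0(h)$. This forces both $d$ and $n$ to be large. No other constant depends on $c_0$.

## III. Entry-wise Error Bounds Under Tampering

Our main result concerns the algorithm of Section IV. It runs in polynomial time and is given $p$ and $h$, but neither $\varepsilon$ nor the $q_{ij}$.

**Theorem 1** (Semi-Random ℓ^∞-Error Bound with Tampering)**.** *There are constants $c_0,c_1$ such that the following holds for $np\ge c_0\log n$, every $k\ge1$ and every $\varepsilon\in[0,1]$. With probability at least $1-O(n^{-5})$, simultaneously for all reports obeying (2), anchored rank centrality satisfies*

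$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le c_1\left(\sqrt{\frac{\log n}{npk}}+\varepsilon\Lambda(\varepsilon)\right).$$

The proof is in Section IV-A. The factor $\Lambda$ matters only when $k$ and $1/\varepsilon$ are both superpolynomial in $np$.

**Corollary 1** (Diameter-Free Bound)**.** *If $k\le(np)^\gamma$ or $\varepsilon\ge(np)^{-\gamma}$ for some $\gamma\ge0$, then the error in Theorem 1 is at most $C(1+\gamma)(\rho+\varepsilon)$.*

*Proof.* The second case is immediate. In the first, $\varepsilon\ge\rho^2$ gives $\Lambda(\varepsilon)\le2+\gamma$, while $\varepsilon<\rho^2$ gives $\varepsilon\Lambda(\varepsilon)\le2\sqrt\varepsilon\le2\rho$. ∎

Thus, for $k$ polynomial in $np$, reversing $\sqrt{npk\log n}$ outcomes at every item does not change the order of the error. The next theorem shows that the whole bound, including $\Lambda$, is optimal.

**Theorem 2** (Matching Lower Bound)**.** *Let $q_{ij}=p$ for all pairs. For every estimator, there are a score vector and a tamperer for which the error is at least $c(\rho+\varepsilon\Lambda(\varepsilon))$ with probability at least $1/4$.*

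The usual estimators do not attain this rate. Call an estimator *graph-wise consistent* if, for every fixed connected graph and every admissible $\alpha$, it converges in probability to $\pi$ on honest data as $k\to\infty$. Rank centrality and the MLE have this property, as do their weighted versions with connected weights.

**Proposition 1** (Cost of Graph-wise Consistency)**.** *Let $q_{ij}=p$, $\alpha=\mathbf 1$ and $\varepsilon>0$. For any graph-wise consistent estimator and all sufficiently large $k$, some tamperer forces an error of at least $c\min\{1,\varepsilon L\}$ with probability at least $1/2$.*

For example, take $np\asymp\log n$, $\varepsilon=\log\log n/\log n$, and $k$ large. These estimators then have constant error, while ours has error $O(\log\log n/\log n)$.

The independent sampling of edges is essential to Theorem 1. To show this, we compare it with the other semi-random model used in ranking.

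**Definition 1** (Monotone Adversary [7])**.** *After $\alpha$ is fixed, an Erdős–Rényi graph $\mathcal G_0$ with edge probability $p$ is drawn. The adversary sees $\mathcal G_0$ and adds any edges to obtain $\mathcal G$. Comparisons are then made on $\mathcal G$.*

**Theorem 3** (Separation of the Two Adversaries)**.** *Suppose that $\varepsilon npk\ge c_0\log n$. For every estimator, there are a score vector, a monotone adversary and a cooperating tamperer for which the error is at least $c\min\{1,\varepsilon L\}$ with probability at least $1/4$.*

Theorem 2, Proposition 1 and Theorem 3 are proved in Appendix D.

## IV. Anchored Rank Centrality

The algorithm first builds a pilot estimate that is accurate outside a small set $B$. This set is unknown, but the tamperer has no influence on it. A rank centrality walk on independently sampled edges therefore rarely ends in $B$, and it can repair the entries there. Returning to the pilot in every round keeps the tampering from accumulating. Let $J=[1/h,h]$.

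**Step 1: Splitting and reweighting.** Assign each pair to one of two halves by a fair coin, giving edge sets $\mathcal E_1$ and $\mathcal E_2$. Consider symmetric matrices $W=(w_{ij})$ supported on $\mathcal E_1$ with

$$0\le w_{ij}\le1,\qquad d/4\le D_i:=\sum_jw_{ij}\le d. \tag{3}$$

Among them, minimize the spectral norm of $\Delta=W-\frac p2\mathbf 1\mathbf 1^{\mathrm T}$ to within an additive $\sqrt d$, using a deterministic rule. This is a semidefinite program. If it is infeasible, return the uniform distribution.

**Step 2: The pilot.** For each accuracy $r\in(0,1]$, define $y^{(r)}\in J^n$ as follows.

If $k\le d$, run weighted rank centrality. That is, take a stationary distribution of the chain with rates $w_{ij}\hat p_{ij}$. Multiply it by $n$ and clip its entries to $J$, obtaining $\bar x$. Put

$$b_i=\sum_jw_{ij}\hat p_{ji},\qquad \bar m(s)=\frac p2\sum_j\frac s{s+\bar x_j},\qquad \Phi(x)_i=\sum_j\frac{\Delta_{ij}x_i}{x_i+x_j}.$$

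Let $\bar m^{-1}:\mathbb R\to J$ be the inverse of $\bar m$ on $J$, extended by constants. For every $r$, set

$$y^{(r)}=\bar m^{-1}\big(b-\Phi(\bar m^{-1}(b))\big). \tag{4}$$

This converts win counts into scores and corrects once for the strength of the opponents.

If $k>d$, let $\ell_{ij}$ be $\log(\hat p_{ji}/\hat p_{ij})$ clipped to $[-\log(2h),\log(2h)]$. Put $K_{ij}=w_{ij}/D_i$ and $\eta_i=\sum_jK_{ij}\ell_{ij}$. Then $y^{(r)}$ is obtained by clipping to $J$ the entries of

$$\exp\Big(\sum_{t=0}^{T-1}K^t\eta\Big),\qquad T=1+\Big\lceil\frac{4\log(1/r)}{\log d}\Big\rceil. \tag{5}$$

**Step 3: Anchored iteration.** Let $\lambda=\kappa d$ for a small constant $\kappa=\kappa(h)$, and define

$$(\hat Ax)_i=\sum_{j:(i,j)\in\mathcal E_2}(\hat p_{ij}x_i-\hat p_{ji}x_j),\qquad \hat P=\lambda(\lambda I+\hat A)^{-1}.$$

The matrix $\hat P$ is non-negative. For a probability vector $x$, the vector $\hat Px$ is the stationary distribution of the unweighted rank centrality walk that restarts from $x$ at rate $\lambda$.

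Start with the box $I_0=J^n$ and let $R_t=h2^{-t}$. For $t=0,1,\dots,\lceil\log_2(1/\rho)\rceil$, let $x^t$ be the entry-wise projection of $y^{(2^{-t})}$ onto $I_t$, and set

$$I_{t+1}=I_t\cap\{x:\|x-\hat Px^t\|_\infty\le R_{t+1}\}. \tag{6}$$

Stop early if this box is empty. Return any point of the last non-empty box, normalized to sum to one.

### A. Error Bounds for Anchored Rank Centrality

Scale $\alpha$ so that $\min_i\alpha_i=1$. Define $A,P$ like $\hat A,\hat P$, but with $Z_{ij}/k$ in place of $\hat p_{ij}$. Define $\bar A,\bar P$ similarly with $p_{ij}$. Detailed balance gives $\bar P\alpha=\alpha$. The following lemmas are proved in Appendices A–C.

**Lemma 1** (Pilot Accuracy Outside a Fixed Set)**.** *Fix $\beta\in(0,1)$, and let $\varepsilon$ be at most a small constant. There are an event of probability $1-O(n^{-5})$, a multiple $a\in J^n$ of $\alpha$, and a set $B$, all determined by $\alpha$, the split and the untampered first-half data, with the following property. On that event, $|B|\le\beta n$ and*

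$$|y^{(r)}_i-a_i|\le C_\beta\big(\rho+\varepsilon\Lambda(r)+rd^{-1/4}\big)$$

*for all $i\notin B$, all $r\in(0,1]$ and all reports obeying (2). Here $C_\beta$ depends only on $h$ and $\beta$.*

**Lemma 2** (Concentration on an Arbitrary Graph)**.** *Fix any edge set $\mathcal E_2$ and any vector $z$ with $\alpha\le z\le2\alpha$. If $\lambda k\ge C\log n$, then with probability at least $1-5n^{-5}$,*

$$\|Pz-\bar Pz\|_\infty\lesssim\sqrt{\frac{\log n}{\lambda k}}.$$

**Lemma 3** (Escape from a Fixed Set)**.** *Fix a split in which every item lies in at least $n/3$ second-half pairs, and fix a set $B$ with $|B|\le\beta n$. With probability $1-O(n^{-5})$ over $\mathcal E_2$,*

$$\|\bar P(\alpha\circ\mathbf 1_B)\|_\infty\lesssim\kappa+\beta+\frac{\log n}d.$$

*The implied constant does not depend on $\kappa$ or $\beta$.*

*Proof of Theorem 1.* Every possible output has error $O(1)$. We may therefore assume that $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. We choose $\kappa$ and $\beta$ first, and then $\varepsilon_0$ and $c_0$.

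Condition on the split and the untampered first half. This fixes $a$ and $B$, and leaves the second-half pairs independently sampled. By Hoeffding's inequality, the split meets the hypothesis of Lemma 3 with probability $1-O(n^{-5})$. Apply Lemma 3, and then apply Lemma 2 to $z=\alpha$ and $z=\alpha+\alpha\circ\mathbf 1_B$. All these events hold together with probability $1-O(n^{-5})$, and none of them involves $Y$.

On these events, $\|P\|_\infty\le\|P\alpha\|_\infty\le2h$. By (2), $\|\hat A-A\|_\infty\le2\varepsilon d$. The identity

$$\hat P-P=\lambda^{-1}\hat P(A-\hat A)P$$

then gives $\|\hat P\|_\infty\le4h$ and $\|\hat P-P\|_\infty\lesssim\varepsilon/\kappa$, if $\varepsilon_0$ is small. Hence

$$\|\hat P\mathbf 1_B\|_\infty\lesssim\kappa+\beta+\frac{\log n}d+\frac\rho{\sqrt\kappa}+\frac\varepsilon\kappa.$$

With the constants chosen in the stated order, we obtain

$$\|\hat P\mathbf 1_B\|_\infty\le\tfrac18,\qquad \|\hat Pa-a\|_\infty\lesssim\rho+\varepsilon. \tag{7}$$

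Let $\tau=\rho+\varepsilon\Lambda(\varepsilon)$, and let $t_*\ge0$ be the first index with $2^{-t_*}<C_*\tau$, where $C_*>1$ is a large constant. Then $t_*\le\lceil\log_2(1/\rho)\rceil$. We claim that $a\in I_t$ for every $t\le t_*$.

The claim holds at $t=0$. Suppose it holds at some $t<t_*$. The sides of $I_t$ have length at most $2R_t$, and projecting onto $I_t$ moves no entry away from $a$. Also $2^{-t}\ge\varepsilon$, so $\Lambda(2^{-t})\le\Lambda(\varepsilon)$. Lemma 1 therefore yields

$$|x^t-a|\le C(\tau+2^{-t}d^{-1/4})\mathbf 1+2R_t\mathbf 1_B.$$

Since $\hat P$ is non-negative, (7) gives

$$\|\hat Px^t-a\|_\infty\le C'(\tau+2^{-t}d^{-1/4})+R_t/4\le R_{t+1}$$

for large $C_*$ and $c_0$. Thus $a\in I_{t+1}$, which proves the claim.

The boxes are nested, so the returned point also lies in $I_{t_*}$. It is within $2R_{t_*}\lesssim\tau$ of $a$ in every entry. Both vectors lie in $J^n$, so normalizing gives $|\hat\pi_i/\pi_i-1|\lesssim\tau$ for all $i$. ∎

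Theorem 1 requires the scores to be fixed before the graph is drawn, as they are in [5], and it does not let the tamperer change the graph. We also claim only polynomial time for Step 1, whereas the reweighting used in [5], [7] takes nearly linear time. A nearly linear-time version remains open.

## Appendix A: Proof of Lemma 1

We use the following consequence of [18, Theorem 5.2]. If an Erdős–Rényi graph has edge probability $p'\ge\log n/n$, then its adjacency matrix is within $C\sqrt{np'}$ of its mean in spectral norm with probability at least $1-n^{-5}$.

The set $\mathcal E_1$ can be coupled to contain such a graph with $p'=p/2$. By Chernoff's bound, the adjacency matrix of that graph satisfies (3) with probability $1-O(n^{-5})$. Hence the selected weights satisfy $\|\Delta\|_2\lesssim\sqrt d$. We condition on $W$, which does not depend on any outcome.

Let $D=\mathrm{diag}(D_i)$. The matrix $D^{-1/2}WD^{-1/2}$ is within $O(d^{-1/2})$ of a rank-one matrix. By Weyl's inequality, all its eigenvalues other than the top eigenvalue $1$ are $O(d^{-1/2})$ in magnitude. Call $v$ *centered* if $\sum_iD_iv_i=0$. For centered $v$ and $K=D^{-1}W$, it follows that

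$$\|K^tv\|_2\le2d^{-t/3}\|v\|_2,\qquad \sum_{i<j}w_{ij}(v_i-v_j)^2\ge\frac d8\|v\|_2^2. \tag{8}$$

**The case $k\le d$.** Let $a=n\pi$ and $\delta=\rho+\varepsilon$. Define $m$ like $\bar m$, with $a$ in place of $\bar x$. Put $Q_{ij}=w_{ij}a_i\hat p_{ij}$ and

$$g_i=\sum_j(Q_{ij}-Q_{ji})=\sum_jw_{ij}(a_i+a_j)(\hat p_{ij}-p_{ij}).$$

Note that $\sum_jw_{ij}p_{ji}=m(a_i)+\Phi(a)_i$. Apply Hoeffding's inequality to the untampered outcomes, and then use (2). With probability $1-O(n^{-5})$, every report satisfies

$$\|g\|_\infty+\|b-m(a)-\Phi(a)\|_\infty\lesssim\delta d. \tag{9}$$

We first show that $\bar m$ is close to $m$. Scale the stationary vector of Step 2 so that it equals $a\circ(\mathbf 1+u)$ with $u$ centered. Its balance equations read $\sum_j(Q_{ij}u_i-Q_{ji}u_j)=-g_i$. Multiplying by $u_i$ and summing gives

$$\frac12\sum_{i,j}Q_{ij}(u_i-u_j)^2+\frac12\sum_ig_iu_i^2=-g^{\mathrm T}u.$$

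Since $Q_{ij}+Q_{ji}\ge w_{ij}/h$ and $\delta$ is small, (8) and (9) imply $\|u\|_2\lesssim\delta\sqrt n$. Renormalizing changes the scale by a factor $1+O(\delta)$, and clipping moves no entry away from $a$. Thus $\|\bar x-a\|_1\lesssim\delta n$, and so $\sup_J|\bar m-m|\lesssim\delta d$.

Both $m$ and $\bar m$ have slope at least $cd$ on $J$. Their extended inverses are therefore $O(1/d)$-Lipschitz and differ by $O(\delta)$. Moreover, $\Phi$ is $O(d)$-Lipschitz on $J^n$ in the $\ell^\infty$-norm. Define

$$x'=m^{-1}\big(m(a)+\Phi(a)\big),\qquad x''=m^{-1}\big(m(a)+\Phi(a)-\Phi(x')\big).$$

These vectors depend only on $a$ and $W$. By (4) and (9), $\|y^{(r)}-x''\|_\infty\lesssim\delta$.

It remains to compare $x''$ with $a$. Schur's theorem states that $\|\Delta\circ M\|_2\le\|\Delta\|_2\max_iM_{ii}$ for positive semidefinite $M$ [19, Theorem 1.4.1]. For positive $x$, the Cauchy matrix $C_x=[1/(x_i+x_j)]$ is positive semidefinite. Since $\Phi(a)=a\circ((\Delta\circ C_a)\mathbf 1)$, we have $\|\Phi(a)\|_2\lesssim\sqrt{dn}$. Hence $v=x'-a$ satisfies $\|v\|_2\lesssim\sqrt{n/d}$.

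The matrix $M=C_a\circ C_{x'}$ is also positive semidefinite with bounded diagonal, and

$$\Phi(x')-\Phi(a)=v\circ\big((\Delta\circ M)a\big)-a\circ\big((\Delta\circ M)v\big).$$

By Cauchy–Schwarz, this vector has $\ell^1$-norm $O(\sqrt d\,\|a\|_2\|v\|_2)=O(n)$. Therefore $\|x''-a\|_1\lesssim n/d\le n\rho$, where we used $k\le d$. Taking $B=\{i:|x''_i-a_i|>C\rho/\beta\}$ completes this case.

**The case $k>d$.** Scale $a$ so that $\theta=\log a$ is centered. Then $a\in J^n$. Write

$$\eta=(I-K)\theta+\zeta+\zeta',$$

where $\zeta$ is the error computed from untampered outcomes and $\zeta'$ is the change caused by tampering. Both are centered, because $\ell_{ij}=-\ell_{ji}$.

The clipped logit is Lipschitz on $[0,1]$, so $\|\zeta'\|_\infty\lesssim\varepsilon$. It is also bounded, and it has bounded second derivative on a fixed neighborhood of $[1/(1+h),h/(1+h)]$. Taylor's theorem thus gives $|\mathbb E\zeta_i|\lesssim1/k\le\rho$. A single comparison on $(i,j)$ changes $\zeta_i$ by $O(w_{ij}/(dk))$. By McDiarmid's inequality, $\|\zeta\|_\infty\lesssim\rho$ with probability $1-O(n^{-5})$.

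The error of the exponent in (5) is

$$\sum_{t<T}K^t\eta-\theta=-K^T\theta+\sum_{t<T}K^t\zeta+\sum_{t<T}K^t\zeta', \tag{10}$$

where $K^T$ denotes the $T$-th power. Since $K$ is stochastic, (8) gives $\|K^t\zeta'\|_\infty\lesssim\varepsilon\min\{1,\sqrt n\,d^{-t/3}\}$. The last sum in (10) is therefore $O(\varepsilon\min\{T,L\})=O(\varepsilon\Lambda(r))$ in every entry.

By (8) again, the vector

$$\xi=\sum_{t\ge0}\big(d^{t/4}|K^t\theta|+\rho^{-1}|K^t\zeta|\big)$$

has $\|\xi\|_2\lesssim\sqrt n$. It does not depend on the reports. Let $B=\{i:\xi_i>C/\sqrt\beta\}$, so that $|B|\le\beta n$. Outside $B$, the first two terms of (10) total at most $C_\beta(d^{-T/4}+\rho)$ in magnitude, and $d^{-T/4}\le rd^{-1/4}$. Exponentiation followed by clipping to $J$ is Lipschitz, which finishes the proof. ∎

## Appendix B: Proof of Lemma 2

Put $\mu=\lambda k$, $x=Pz$, $v=\bar Pz$ and $u_i=x_i/v_i$. Then $\alpha\le v\le2\alpha$, and

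$$\mu(x-z)+kAx=0,\qquad \mu(v-z)+k\bar Av=0. \tag{11}$$

Each comparison that $i$ loses to $j$ contributes $(e_i-e_j)e_i^{\mathrm T}$ to $kA$.

Let $G=(\mu I+kA)^{-1}$. Consider the walk that crosses each comparison from loser to winner at rate one and is killed at rate $\mu$. Then $G_{ij}$ is its expected time at $i$ when started from $j$, so $0\le G_{ij}\le G_{ii}\le1/\mu$. The $(i,i)$ entry of $G(\mu I+kA)=I$ gives

$$\sum_{\text{comparisons lost by }i}(G_{ii}-G_{ij})\le1, \tag{12}$$

where $j$ denotes the winner. This inequality takes the place of a bound on the degrees.

**The effect of one comparison.** Fix a comparison between $i$ and $j$, and condition on all the others. Let $G^0$ be the matrix $G$ with this comparison omitted, and put

$$g_i=G^0_{ii}-G^0_{ij},\qquad g_j=G^0_{jj}-G^0_{ji}.$$

Both lie in $[0,1/\mu]$. Let $x^{[i]}$ and $x^{[j]}$ be the values of $x$ when $i$ and $j$, respectively, lose. Subtracting their equations gives

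$$x^{[j]}-x^{[i]}=\big(x^{[i]}_i+x^{[j]}_j\big)G^0(e_i-e_j).$$

Set $s=x^{[i]}_i/v_i$ and $t=x^{[j]}_j/v_j$. Then $(u_i,u_j)$ equals $(s,t+\gamma_j)$ if $i$ loses and $(s+\gamma_i,t)$ if $j$ loses, where

$$0\le\gamma_i\le2hg_i(s+t),\qquad 0\le\gamma_j\le2hg_j(s+t).$$

If $i$ loses, the Sherman–Morrison formula gives $G_{ii}-G_{ij}=g_i/(1+g_i)\ge g_i/2$. This outcome has conditional probability at least $1/(1+h)$. Hence (12) implies, for every function $\Psi\ge0$,

$$\sum_{\text{comparisons involving }i}\mathbb E[g_i\Psi(s)]\lesssim\mathbb E\Psi(u_i). \tag{13}$$

**A test function.** Let $\omega=\sqrt{\log n/\mu}$ and $\nu=\mu\omega$. Define $\varphi$ on $[0,\infty)$ by

$$\varphi(1)=\varphi'(1)=0,\qquad \varphi''(y)=\exp\big(\nu\min\{|y-1|,1\}\big).$$

Also set

$$\chi(y)=y\varphi'(y)-\varphi(y),\qquad \Psi(y)=(1+y^2)\varphi''(y),$$

$$\Gamma(t,s)=\varphi(t)-\varphi(s)-\varphi'(s)(t-s)\ge0.$$

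Take the inner product of the first equation in (11) with $\varphi'(u)$. The contribution of our comparison has conditional mean

$$F_{ij}\,s\big(\varphi'(s)-\varphi'(t+\gamma_j)\big)+F_{ji}\,t\big(\varphi'(t)-\varphi'(s+\gamma_i)\big), \tag{14}$$

where $F_{ij}=p_{ij}v_i$ lies between two positive constants.

We have $t(\varphi'(t)-\varphi'(s))=\chi(t)-\chi(s)+\Gamma(t,s)$, and likewise with $s$ and $t$ exchanged. Let $M_i$ and $M_j$ be the maxima of $\varphi''$ on $[s,s+\gamma_i]$ and $[t,t+\gamma_j]$. Since $\chi'(y)=y\varphi''(y)$, both $t(\varphi'(s+\gamma_i)-\varphi'(s))$ and $\chi(s+\gamma_i)-\chi(s)$ are $O(g_i(s+t)^2M_i)$. The analogous bounds hold at $j$. Writing $\mathbb E'$ for the conditional mean, we see that (14) is at least

$$(F_{ij}-F_{ji})\,\mathbb E'[\chi(u_i)-\chi(u_j)]+\big[F_{ji}\Gamma(t,s)-Cg_i(s+t)^2M_i\big]+\big[F_{ij}\Gamma(s,t)-Cg_j(s+t)^2M_j\big].$$

The first of the two correction brackets is at least $-C'g_i\Psi(s)$, as the following cases show.

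- If $t\ge\max\{4,2s\}$, then $\Gamma(t,s)\ge\int_{t/2}^t(t-y)e^\nu\,dy=e^\nu t^2/8$. Since $M_i\le e^\nu$ and $g_i\le1/\mu$, the bracket is non-negative.
- Otherwise, $s+t\le4+3s$, and it suffices to show that $M_i\lesssim\varphi''(s)$. For $s\ge2$, both equal $e^\nu$. For $s<2$, the function $\log\varphi''$ is $\nu$-Lipschitz and $\nu\gamma_i\lesssim\omega\le1$.

By symmetry, the second correction bracket is at least $-C'g_j\Psi(t)$.

Now sum over all comparisons. By (11), the total coefficient of $\mathbb E\chi(u_i)$ is $(k\bar Av)_i=\mu(z_i-v_i)$. Using (13), we obtain

$$\mu\sum_i\mathbb E\big[(v_iu_i-z_i)\varphi'(u_i)+(z_i-v_i)\chi(u_i)\big]\le C_1\sum_i\mathbb E\Psi(u_i)$$

for a constant $C_1\ge1$. The expression in brackets equals

$$z_i\big((u_i-1)\varphi'(u_i)-\varphi(u_i)\big)+v_i\varphi(u_i).$$

Both summands are non-negative by convexity, and $z_i,v_i\ge1$. Therefore

$$\mu\sum_i\mathbb E[(u_i-1)\varphi'(u_i)]\le C_1\sum_i\mathbb E\Psi(u_i). \tag{15}$$

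**The tail bound.** Put $r_0=20C_1\omega$. The hypothesis on $\mu$ lets us assume that $r_0+6\omega\le1$. Suppose that $|y-1|\ge r_0$, and let $N=\max\{1,|y-1|\}$. Integrating $\varphi''$ gives $|\varphi'(y)|\ge N\varphi''(y)/(2\nu)$. Also $|y-1|\ge r_0N$ and $1+y^2\le5N^2$. Hence

$$\mu(y-1)\varphi'(y)\ge2C_1\Psi(y).$$

For all other $y$, we have $\Psi(y)\le5e^{\nu r_0}$. Thus (15) yields

$$\sum_i\mathbb E\big[\Psi(u_i);\,|u_i-1|\ge r_0\big]\le5ne^{\nu r_0}.$$

Since $\nu\omega=\log n$, Markov's inequality gives $\max_i|u_i-1|\le r_0+6\omega$ with probability at least $1-5n^{-5}$. ∎

## Appendix C: Proof of Lemma 3

For a second-half pair, write its edge indicator as $\max\{H_{ij},X_{ij}\}$. Here all variables are independent Bernoulli variables and $\mathbb EX_{ij}=p$, which is possible because $q_{ij}\ge p$. Condition on $H$. The indicator equals

$$(1-p)H_{ij}+F_{ij},\qquad F_{ij}=pH_{ij}+(1-H_{ij})X_{ij}.$$

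The $F_{ij}$ are independent across pairs, lie in $[0,1]$, and have mean $p$. Set $H_{ij}=F_{ij}=0$ on all other pairs. By Chernoff's bound, with probability $1-O(n^{-5})$ we have $\sum_jF_{ij}p_{ij}\ge c_2d$ for all $i$, where $c_2>0$ is a constant.

Define

$$(\mathcal L_Hu)_i=(1-p)\sum_jH_{ij}p_{ij}(u_i-u_j),\qquad (\mathcal L_Fu)_i=\sum_jF_{ij}p_{ij}(u_i-u_j).$$

Adding a positive multiple of $I$ to either matrix, or to their sum, gives a matrix with non-negative inverse. By detailed balance, $\bar P(\alpha\circ\mathbf 1_B)=\alpha\circ u$, where

$$(\lambda I+\mathcal L_H+\mathcal L_F)u=\lambda\mathbf 1_B.$$

We compare $u$ with $U=\lambda(c_2dI+\mathcal L_H)^{-1}\mathbf 1_B$, which does not depend on $X$. Since $\mathcal L_H\mathbf 1=0$ and $\alpha^{\mathrm T}\mathcal L_H=0$,

$$0\le U_i\le\kappa/c_2,\qquad \sum_iU_i\le\kappa h\beta n/c_2.$$

Bernstein's inequality shows that, with probability $1-O(n^{-5})$, every $i$ satisfies

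$$\sum_jF_{ij}U_j\le C\kappa(\beta d+\log n)=\lambda\sigma,\qquad \sigma:=C\Big(\beta+\frac{\log n}d\Big).$$

Consequently,

$$(\lambda I+\mathcal L_H+\mathcal L_F)(U+\sigma\mathbf 1)\ge(c_2dI+\mathcal L_H)U=\lambda\mathbf 1_B.$$

Thus $0\le u\le U+\sigma\mathbf 1$, as required. ∎

## Appendix D: Proofs of the Lower Bounds

We work with log-scores $\theta=\log\alpha$ and use two observations.

*Separation.* Let $\theta$ be admissible, and let $f$ have oscillation $\max_if_i-\min_if_i=\varsigma\le1$. Then no estimate has error below $c\varsigma$ for both $\theta$ and $\theta+f$. Indeed, error below $e$ for both would make every log-ratio of the two normalized score vectors $O(e)$.

*Imitation.* Suppose that $|f_i-f_j|\le\varepsilon/4$ on every edge. Suppose also that the edges with $f_i\ne f_j$ touch at most $N$ items, with at most $8d$ such edges at each item. Couple each comparison under $\theta$ and $\theta+f$ through a common uniform variable. The two outcomes differ with probability at most $\varepsilon/16$, so each item expects at most $\varepsilon dk/2$ differences. By Chernoff's bound, the tamperer can report the sample from $\theta+f$, except with probability $Ne^{-\varepsilon dk/6}$. When the budget is exceeded, it reports honestly.

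*Proof of Theorem 2.* It suffices to prove the bound for the larger of the two terms.

For $\rho$, take honest data and $\theta=c\rho e_v$, where $v\in[n]$. Each resulting law has Kullback–Leibler divergence at most $dk(c\rho)^2/4\le(\log n)/4$ from the law at $\theta=0$. By Fano's inequality, a uniformly random $v$ is misidentified with probability at least $1/2$. Separation gives the claimed bound.

Now suppose that $\varepsilon\Lambda(\varepsilon)\ge\rho$. Since $\Lambda(\varepsilon)\le4\varepsilon^{-1/4}$ and $n$ is large, we have $\varepsilon\ge(dk)^{-2/3}$. For a small constant $c_3$, put

$$R=1+\Big\lfloor\frac{\log\min\{n,1/\varepsilon\}}{4\log(2d)}\Big\rfloor,\qquad f_i=c_3\varepsilon\big(R-\mathrm{dist}_{\mathcal G}(1,i)\big)_+.$$

If some degree exceeds $2d$, which has probability at most $1/8$, set $f=0$ instead. Otherwise, $f$ is supported on at most $2(2d)^{R-1}<n$ items. Its oscillation is then $c_3\varepsilon R\asymp c_3\varepsilon\Lambda(\varepsilon)$, which is at most $1$. Moreover,

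$$\|f\|_2^2\le c_3^2\varepsilon^2\sum_{r<R}(R-r)^2(2d)^r\lesssim c_3^2\varepsilon^2(2d)^{R-1}\le c_3^2.$$

Imitation applies with $N\le2(2d)^R\le4(dk)^2$. Its failure probability is at most $4(dk)^2\exp(-(dk)^{1/3}/6)\le1/16$.

Draw the $\theta_i$ independently of each other and of $\mathcal G$, from a fixed density supported on $[0,\log h]$ whose square root is continuously differentiable on $\mathbb R$. The squared Hellinger distance between this density and its shift by $f_i$ is $O(f_i^2)$. Given $\mathcal G$, the laws of $\theta$ and $\theta+f$ are therefore within total variation $O(\|f\|_2)$, which is at most $1/16$ for small $c_3$.

It follows that $(\mathcal G,\theta+f,Y)$ under imitation is within total variation $1/8$ of $(\mathcal G,\theta,Z)$ under honest reporting. Suppose that an estimator has error below $c\varepsilon\Lambda(\varepsilon)$ with probability at least $3/4$, for all scores and tamperers. Under imitation, it then has this accuracy for $\theta$ with probability at least $3/4$, and for $\theta+f$ with probability at least $5/8$. With positive probability, both hold and $f\ne0$. For small $c$, this contradicts separation. ∎

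For the remaining two proofs, put

$$R=\max\{1,\lfloor L/8\rfloor\},\qquad s=\min\{\varepsilon/4,\ \min\{1,\log h\}/R\}.$$

Then $sR\gtrsim\min\{1,\varepsilon L\}$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by increasing $c_0$.

*Proof of Proposition 1.* With probability $1-o(1)$, the graph is connected and has degrees at most $2d$. On this event, $f_i=s(R-\mathrm{dist}_{\mathcal G}(1,i))_+$ is an admissible log-score vector with oscillation $sR$. As $k\to\infty$, imitation succeeds with probability tending to one, and the estimator converges to the normalization of $e^f$. There are finitely many graphs on $[n]$, so the convergence is uniform over them. Separation finishes the proof. ∎

*Proof of Theorem 3.* If $d>n^{1/16}$, then $L<16$ and Theorem 2 suffices. Assume that $d\le n^{1/16}$.

Let $M=\lceil2d\rceil$. Take a complete tree of depth $R$ in which every internal node has $M$ red and $M$ blue children. It has $N\le2(2M)^R\le2d^{2R}\le2n^{1/4}$ nodes. Given an embedding of the tree in $[n]$, set $f=s(R-\text{depth})$ on the tree and $f=0$ elsewhere. Consider two hypotheses.

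- Under the first, $\theta=-f$ on the root and the blue nodes, and $\theta=0$ elsewhere. Call the red nodes *free*.
- Under the second, $\theta'=f$ on the red nodes, and $\theta'=0$ elsewhere. Call the blue nodes *free*.

Both vectors are admissible, and $\theta'=\theta+f$.

Under either hypothesis, first place the non-free nodes on distinct, uniformly random items. This fixes the scores before $\mathcal G_0$ is drawn. The adversary then processes the internal nodes in breadth-first order. At each node, it reveals all unexamined pairs of $\mathcal G_0$ incident to that node. It declares failure if the node has more than $M$ new neighbors, or if a new neighbor has already been placed. Otherwise, it supplements the new neighbors with uniformly random unplaced items to obtain $M$ items, and assigns them in random order to the node's free children. At the end, it adds all tree edges to $\mathcal G_0$. After a failure, it adds nothing.

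The failure probability is at most $N(e^{-d/3}+Np)=o(1)$. Conditional on success, the following hold.

1. The embedding is uniform, because the procedure is invariant under relabeling the items.
2. The edges at internal nodes are exactly the tree edges.
3. All pairs that avoid internal nodes are unexamined, so they remain independent with edge probability $p$.

Thus the embedding and $\mathcal G$ have the same conditional law under the two hypotheses. Only tree edges have $f_i\ne f_j$, and each item has at most $2M+1\le8d$ of them. Under the first hypothesis, let the tamperer imitate $\theta'$. This fails with probability $o(1)$, since $\varepsilon dk\ge c_0\log n$. Under the second hypothesis, let it report honestly.

The two laws of the embedding, the graph and the reports are now within total variation $o(1)$. By separation, under one hypothesis the error is at least $csR$ with probability at least $1/2-o(1)$. Averaging over the initial placement gives a deterministic score vector with the same property. ∎
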